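# Sparse Recovery from $k$-mer Frequencies by Nonnegative Least Squares under Jukes–Cantor Evolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove recovery guarantees for the $k$-mer frequency matrix of $N$ circular DNA sequences of length $L$. The sequences descend from uniformly random ancestors along an arbitrary phylogeny, by Jukes–Cantor substitutions whose rates vary within a bounded factor. Suppose that $4^k$ and $L/4^k$ exceed fixed powers of $\ln(NL)$, and that any two sequences diverged at least a time $h\le 1/k$ ago, where $Lh$ also exceeds such a power. With high probability, nonnegative least squares then recovers all nonnegative vectors of sparsity up to a constant times $4^k/(\ln(NL)\ln(e/(kh)))$. The recovery is stable and robust in a transportation norm on the phylogeny. If the database contains enough unrelated sequences and enough close pairs, the sparsity that basis pursuit can handle for signed vectors shrinks at least linearly with $h$, and failure can occur at sparsity two. Within this model, the results explain a numerical observation of Foucart and Koslicki.**

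***Index Terms*—compressive sensing, nonnegative least squares, basis pursuit, $k$-mer frequency matrices, phylogenetic trees, small-ball estimates.**

We study the recovery of a sparse vector $\mathbf x\in\mathbb R^N$ from $\mathbf y=\mathbf A\mathbf x+\mathbf e$ when $\mathbf A$ is a $k$-mer frequency matrix. Such a matrix has $m=4^k$ rows, and its $j$th column lists the frequencies of the words of length $k$ in the $j$th DNA sequence of a database. A vector $\mathbf x\ge\mathbf 0$ describes the composition of a biological sample. We compare three programs:

• *nonnegative least squares:*
$$\min\|\mathbf y-\mathbf A\mathbf z\|_2\quad\text{subject to }\mathbf z\ge\mathbf 0;\tag{NNLS}$$

• *its $\ell_1$-squared regularization*, used for bacterial communities in [12]:
$$\min\|\mathbf z\|_1^2+\lambda^2\|\mathbf y-\mathbf A\mathbf z\|_2^2\quad\text{subject to }\mathbf z\ge\mathbf 0;\tag{NNREG}$$

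• *basis pursuit:*
$$\min\|\mathbf z\|_1\quad\text{subject to }\mathbf A\mathbf z=\mathbf y.\tag{BP}$$

Foucart and Koslicki [8] found numerically a $k$-mer matrix and a support on which (NNLS) recovers every nonnegative vector, although (BP) misses signed vectors. We know of no earlier theorem that explains this, or that guarantees sparse recovery for these matrices. The bounds for (NNLS) in [4], [16], [18] rest on coherence or restricted eigenvalue assumptions. Those in [13] pass through the null space property, which would imply signed recovery as well. Nonnegativity is known to give much more for Vandermonde and Fourier matrices [5], [17], [19], and the convex hulls of high-dimensional random walks have many faces [11]. A $k$-mer matrix is different from all of these. Its rows are dependent because words overlap, and its columns are nearly parallel, at many scales, because organisms are related.

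We work with the following model (see [7] for $k$-mer counts on trees in another context).

• *Sequences.* The four letters form the group $G=\mathbb Z_2\times\mathbb Z_2$, and the sites form the cycle $\mathbb Z_L$. The *windows* of a sequence $X$ are the words $X[w]=(X_w,\dots,X_{w+k-1})$. Its count vector is $\mathbf a(X)=\sum_w\mathbf 1_{X[w]}\in\mathbb R^m$. We put $\bar{\mathbf a}=(L/m,\dots,L/m)$.

• *Evolution.* We are given a forest of rooted trees with $N$ leaves. Each point has a height, which is zero at the leaves and increases toward the roots. The roots carry independent uniform sequences. Along the branches, the sites are hit by *events*, which form independent Poisson processes. The rate per unit of height is a fixed function of the site and the point, with values in $[1,\beta]$. Each event adds an independent uniform element of $G$, its *mark*, to the letter at its site. The $j$th column of $\mathbf A$ is $\mathbf a(X^j)/L$, where $X^j$ is the sequence at leaf $j$.

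For $\beta=1$, this is the Jukes–Cantor model with a molecular clock. The forest is *$h$-separated* if no two leaves have a common ancestor at a height smaller than $h$.

The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line. We write
$$\Lambda=\ln(NL),\qquad J=\ln\frac{e}{kh},$$
and we assume throughout that, for a sufficiently large $C_0=C_0(\beta)$,
$$C_0\Lambda^2\le m\le\frac{L}{C_0\Lambda^3},\qquad \frac{C_0\Lambda^4}{L}\le h\le\frac1k.\tag{1}$$
In particular, $k$ is large and $k\le\Lambda$.

## I. Nonnegative Vectors

### A. Exact Frequencies

**Theorem 1.** *Assume (1), let the forest be $h$-separated, and let*
$$s\le\frac{c\,4^k}{\ln(NL)\,\ln(e/(kh))}.\tag{2}$$
*With probability at least $1-1/(NL)$, every $s$-sparse $\mathbf x\ge\mathbf 0$ is the only nonnegative solution of $\mathbf A\mathbf z=\mathbf A\mathbf x$, and hence the only solution of (NNLS) with $\mathbf y=\mathbf A\mathbf x$.*

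The shape of the forest plays no role, and the closeness of the sequences costs only the factor $J$. Section II shows that (2) is in general optimal up to this factor.

Longer words than (1) allows can be shortened. For $k'<k$, the $k'$-mer frequencies are sums of $k$-mer frequencies, so that $\|\mathbf A_{k'}\mathbf v\|_2\le2^{k-k'}\|\mathbf A_k\mathbf v\|_2$. The guarantees obtained for an admissible $k'$ therefore pass to $\mathbf A_k$, with this factor in the noise term below.

### B. Inaccurate Frequencies

Confusing two close relatives is a small error, and the norm should reflect this. For a point $p$ of the forest, let $v(p)$ be the sum of the $v_j$ over the leaves below $p$. Define
$$\|\mathbf v\|_{[t]}=\sum_{p\text{ at height }t}|v(p)|,\qquad\|\mathbf v\|_T=\frac{\sqrt k}{2}\int_0^{1/k}\|\mathbf v\|_{[t]}\,\frac{dt}{\sqrt t}.$$
Short trees are first extended above their roots to height $1/k$, which does not change the law of $\mathbf A$.

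The quantity $\|\mathbf v\|_{[t]}$ is the $\ell_1$-error in the abundances of the clades of age $t$, and it is nonincreasing in $t$. The norm $\|\cdot\|_T$ is a weighted UniFrac, or transportation, norm [6] with modified branch lengths. For $t\le1/k$,
$$\sqrt{kt}\,\|\mathbf v\|_{[t]}\le\|\mathbf v\|_T\le\|\mathbf v\|_1,$$
and $\|\mathbf v\|_T\ge\sqrt{kh}\,\|\mathbf v\|_1$ if the forest is $h$-separated.

We set $\sigma_s(\mathbf x)_T=\min\{\|\mathbf x-\mathbf x'\|_T:\mathbf x'\text{ is $s$-sparse}\}$. This is small whenever the sample is concentrated on $s$ young clades, however many strains they contain. Guarantees of this type were obtained for specially designed matrices in [1], [10].

**Theorem 2.** *Assume (1) and (2), and let the forest be arbitrary. With probability at least $1-1/(NL)$, all $\mathbf x,\mathbf z\ge\mathbf 0$ satisfy*
$$\|\mathbf z-\mathbf x\|_T\le C\sigma_s(\mathbf x)_T+C\sqrt{\frac{mL}{\Lambda}}\,\|\mathbf A(\mathbf z-\mathbf x)\|_2+C\varepsilon\sqrt{kh}\,\|\mathbf x\|_1,\tag{3}$$
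*where $\varepsilon=0$ if the forest is $h$-separated and $\varepsilon=1$ otherwise.*

Theorem 1 is a special case. The centered columns of $\mathbf A$ have norm of order $L^{-1/2}$. For unrelated sequences, with $h=1/k$ and $s\asymp m/\Lambda$, inequality (3) is thus the familiar $\ell_1$-estimate of compressive sensing.

To apply (3), write $\delta=\|\mathbf A(\mathbf z-\mathbf x)\|_2$. If $\mathbf z$ solves (NNLS), then $\delta\le2\|\mathbf e\|_2$. Since the columns of $\mathbf A$ sum to one, we also have
$$\Big|\sum_jv_j\Big|\le\sqrt m\,\|\mathbf A\mathbf v\|_2.\tag{4}$$
If $\mathbf z$ solves (NNREG), comparison with $\mathbf x$ therefore gives
$$\lambda^2(\delta^2-2\delta\|\mathbf e\|_2)\le\|\mathbf x\|_1^2-\|\mathbf z\|_1^2\le2\sqrt m\,\delta\,\|\mathbf x\|_1,$$
so that $\delta\le2\|\mathbf e\|_2+2\sqrt m\,\|\mathbf x\|_1/\lambda^2$. Neither program needs to know $s$ or the phylogeny.

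### C. Theoretical Justifications

We prove Theorem 2. We single out events whose effects on the count vectors add up exactly, so that $\mathbf A\mathbf v$ becomes, after conditioning, a sum of independent vectors. Nonnegativity forces a fixed share of the weight of these vectors onto $s$ ancestral lines. A small-ball estimate then prevents them from cancelling.

*1) Scales and events.* Let $\theta\in(0,1/2)$ be a small constant, chosen at the end in terms of $\beta$. In this subsection and in Appendix A, $C$ is independent of $\theta$, while $C_\theta$ may depend on it, and $C_0$ is large in terms of $\theta$. Put
$$t_{-1}=0,\qquad t_\nu=2^{\nu-K}\theta/k,\qquad n_\nu=Lt_\nu\qquad(0\le\nu\le K),$$
where $K\ge0$ is the least integer for which $t_0<h$. Then $K+1\le CJ$ and $n_0\ge\theta Lh\ge\theta C_0\Lambda^4$.

A *segment of level $\nu$* is the part of the ancestral line of a leaf between the heights $t_{\nu-1}$ and $t_\nu$. Distinct segments may overlap. The definitions below concern only events below height $t_K$.

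- Two sites are *near* if their cyclic distance is less than $k$.
- An event is *free* if no event above it on its ancestral line has a site near its own.
- A site $i$ is *regular* for $X$ if any two windows at different positions within $[i-2k,i+2k]$ differ in at least five places. An event is regular if its site is regular for the sequence just above it.
- A set of events is *$\alpha$-thin* if it has at most $\alpha n_\nu$ elements on every segment of level $\nu$, for every $\nu$.

Fix $g\in G\setminus\{0\}$. Write $X+g_i$ for $X$ with $g$ added at site $i$, and let
$$\nabla_iX=\mathbf a(X+g_i)-\mathbf a(X).$$
We always have $\|\nabla_iX\|_2\le\sqrt2\,k$. Around a regular site, windows at different positions remain distinct after two letters are changed. Hence
$$\|\nabla_iX\|_2=\sqrt{2k}\tag{5}$$
whenever $X$ is the sequence just above or just below a regular event whose site is near $i$. For a free event $\pi$ at site $i$, we set $\boldsymbol\Delta_\pi=\nabla_iX$, where $X$ is the sequence just below $\pi$.

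Let $\mathcal R$ be the set of numbers $\lceil\Lambda\rceil,2\lceil\Lambda\rceil,4\lceil\Lambda\rceil,\dots$ that do not exceed $\theta^2m$, and let $\alpha_r=\sqrt{r/m}+\theta/k$. Then $|\mathcal R|\le3k$, $\max\mathcal R\ge\theta^2m/2$, and $\sum_{r\in\mathcal R}\alpha_r\le7\theta$.

**Lemma 1.** *With probability at least $1-e^{-2\Lambda}$, the following hold.*

(i) *The set of all events is $2\beta$-thin, the set of nonfree events is $C\theta$-thin, and the set of irregular events is $C\theta/k$-thin. Every segment of level $\nu$ has at least $n_\nu/8$ free events.*

(ii) *The count vectors at the two ends of a segment of level $\nu$ are at Euclidean distance at most $C\sqrt{kn_\nu}$. The count vectors at height $t_K$ are within $C\sqrt L$ of $\bar{\mathbf a}$.*

(iii) *For a subspace $H\subseteq\mathbb R^m$, let $B(H)$ be the set of regular free events with $\operatorname{dist}(\boldsymbol\Delta_\pi,H)\le\sqrt{2k}/10$. Whenever $\dim H\le r$ with $r\in\mathcal R$, the set $B(H)$ is the union of a $C\alpha_r$-thin set and a set of at most $Ckr$ events.*

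For a matrix $\mathbf D$, let $\tau_r(\mathbf D)$ be its Frobenius distance to the matrices of rank at most $r$.

**Lemma 2.** *Let $\mathbf b$ be a vector of independent fair bits. Consider at most $e^\Lambda$ vectors $\boldsymbol\xi_p=\boldsymbol\xi_p^0+\mathbf D_p\mathbf b$, where the vectors $\boldsymbol\xi^0_p$, the matrices $\mathbf D_p$, and weights $\omega_p>0$ are fixed. With probability at least $1-e^{-2\Lambda}$, the following implication holds. If $\|\boldsymbol\xi_p\|_2\le\omega_p$ and $\|\mathbf D_p\|_F\le\omega_p$ for all $p$, then, for all real $u_p$ and all integers $r\ge1$,*
$$\tau_r\Big(\sum_pu_p\mathbf D_p\Big)\le C\Big\|\sum_pu_p\boldsymbol\xi_p\Big\|_2+C\sqrt{\frac\Lambda r}\,\sum_p\omega_p|u_p|.$$

The lemmas are proved in Appendices A and B.

*2) A sum of independent vectors.* Realize the mark of each free event $\pi$ as $g'_\pi+b_\pi g$, where $g'_\pi$ is uniform in $G$ and $b_\pi$ is an independent fair bit. Freeness depends only on the locations of the events. We may therefore condition on everything except $\mathbf b=(b_\pi)$.

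Two free events on one ancestral line are never at near sites, so a window meets at most one of them. Consequently, the sequence $X(p)$ at a point $p$ of height at most $t_K$ satisfies
$$\mathbf a(X(p))=\mathbf a^0(p)+\sum_\pi b_\pi\boldsymbol\delta_\pi(p),\tag{6}$$
where $\mathbf a^0(p)$ and $\boldsymbol\delta_\pi(p)$ do not depend on $\mathbf b$. If $\pi$ has site $i$ and lies above $p$, then $\boldsymbol\delta_\pi(p)=(-1)^{b_\pi}\nabla_iX(p)$. Otherwise $\boldsymbol\delta_\pi(p)=\mathbf 0$.

We apply Lemma 2 to the following vectors, of which there are at most $N(K+2)\le e^\Lambda$.

- For a segment of level $\nu$ with lower end $p$ and upper end $p^+$, take $\boldsymbol\xi_p=\mathbf a(X(p))-\mathbf a(X(p^+))$ and $\omega_p=C\sqrt{kn_\nu}$.
- For a point $p$ at height $t_K$, take $\boldsymbol\xi_p=\mathbf a(X(p))-\bar{\mathbf a}$ and $\omega_p=C\sqrt L$. Here $\mathbf D_p=\mathbf 0$.

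From now on we assume the conclusions of both lemmas, which hold together with probability at least $1-e^{-\Lambda}$. The rest of the argument is deterministic.

Part (ii) gives $\|\boldsymbol\xi_p\|_2\le\omega_p$. For a segment, the column $\boldsymbol\delta_\pi(p)-\boldsymbol\delta_\pi(p^+)$ of $\mathbf D_p$ vanishes unless $\pi$ lies above $p$ and some event of the segment has a site near that of $\pi$. A site is near at most two free events of a given line, so there are at most $4\beta n_\nu$ nonzero columns.

If all the events of the segment at sites near that of $\pi$ are regular, then (5), applied to the first and the last of them, bounds the norm of the column by $2\sqrt{2k}$. The remaining columns number at most $Cn_\nu/k$, and each has norm at most $2\sqrt2\,k$. Thus $\|\mathbf D_p\|_F\le\omega_p$.

Now fix $\mathbf x,\mathbf z\ge\mathbf 0$, put $\mathbf v=\mathbf z-\mathbf x$, and define
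$$V=\sum_{\nu=0}^K\sqrt{n_\nu}\,\|\mathbf v\|_{[t_{\nu-1}]},\qquad\mathbf D=\sum_pv(p)\mathbf D_p.$$
By telescoping, $\sum_pv(p)\boldsymbol\xi_p=\sum_jv_j(\mathbf a(X^j)-\bar{\mathbf a})$. This is the orthogonal projection of $L\mathbf A\mathbf v$ onto the vectors with zero sum. Moreover, $\sum_p\omega_p|v(p)|\le C_\theta\sqrt k\,V$. We obtain
$$\tau_r(\mathbf D)\le CL\|\mathbf A\mathbf v\|_2+C_\theta\sqrt{\frac{k\Lambda}r}\,V,\qquad\|\mathbf D\|_F\le C_\theta\sqrt k\,V.\tag{7}$$

*3) The use of nonnegativity.* For an event $\pi$, let $\nu(\pi)$ be its level and $v(\pi)$ the sum of the $v_j$ below it. Define the mass of a set $\Pi$ of events by
$$\mu(\Pi)=\sum_{\pi\in\Pi}\frac{|v(\pi)|}{\sqrt{n_{\nu(\pi)}}}.$$
For $\pi$ of level $\nu$, the number $|v(\pi)|$ is at most the sum of $|v(p)|$ over the points $p$ at height $t_{\nu-1}$ below $\pi$. It follows that
$$\mu(\Pi)\le\alpha V\quad\text{if $\Pi$ is $\alpha$-thin.}\tag{8}$$

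We also need $V'(\mathbf v)=\sum_\nu\sqrt{n_\nu}\,\|\mathbf v\|_{[t_\nu]}$. The monotonicity of $\|\mathbf v\|_{[t]}$ gives
$$V'(\mathbf v)\le4\sqrt{L/k}\,\|\mathbf v\|_T\le C_\theta V,\qquad V\le3V'(\mathbf v)+\varepsilon\sqrt{n_0}\,\|\mathbf v\|_1.\tag{9}$$
For the last inequality, shift the index $\nu$ and note that $\|\mathbf v\|_1=\|\mathbf v\|_{[t_0]}$ in an $h$-separated forest.

Let $\mathbf x'$ attain $\sigma_s(\mathbf x)_T$, and let $S$ be its support. Fix $\nu$ and an integer $1\le n\le\lceil n_\nu/8\rceil$. On every segment of level $\nu$, select the $n$th free event from the top. Each leaf lies below exactly one selected event. The resulting partition of the leaves is finer than the one at height $t_\nu$ and coarser than the one at height $t_{\nu-1}$.

Let $\Pi_{\nu,n}$ be the set of selected events lying above a leaf of $S$. It has at most $s$ elements. For the other selected events, we use $|v(\pi)|\le v(\pi)+2x(\pi)$, which holds because $\mathbf x,\mathbf z\ge\mathbf 0$. The sum of $x(\pi)$ over these other events is at most $\|\mathbf x\|_1$, and also at most $\|\mathbf x-\mathbf x'\|_{[t_{\nu-1}]}$. Hence
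$$\|\mathbf v\|_{[t_\nu]}\le2\sum_{\pi\in\Pi_{\nu,n}}|v(\pi)|+\Big|\sum_jv_j\Big|+2\min\big\{\|\mathbf x\|_1,\|\mathbf x-\mathbf x'\|_{[t_{\nu-1}]}\big\}.$$
Average over $n$, multiply by $\sqrt{n_\nu}$, and sum over $\nu$. With $\Pi_S=\bigcup_{\nu,n}\Pi_{\nu,n}$, this gives
$$V'(\mathbf v)\le16\mu(\Pi_S)+4\sqrt{n_K}\,\Big|\sum_jv_j\Big|+6V'(\mathbf x-\mathbf x')+2\varepsilon\sqrt{n_0}\,\|\mathbf x\|_1.$$
By (4), (9), and $\|\mathbf v\|_1\le2\|\mathbf x\|_1+|\sum_jv_j|$, we arrive at
$$V\le48\mu(\Pi_S)+C\sqrt{\frac Lk}\Big(\sigma_s(\mathbf x)_T+\sqrt m\,\|\mathbf A\mathbf v\|_2+\varepsilon\sqrt{kh}\,\|\mathbf x\|_1\Big).\tag{10}$$
Since $\Pi_S$ has at most $sn_\nu$ events of level $\nu$, we also have
$$\sum_{\pi\in\Pi_S}\frac1{n_{\nu(\pi)}}\le s(K+1)\le CsJ.\tag{11}$$

*4) Interference from later events.* Let $\pi$ be a free event at site $i$. Up to sign, its column in $\mathbf D$ is
$$\mathbf d_\pi=\sum_{j\text{ below }\pi}v_j\nabla_iX^j.$$
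Below $\pi$, the vector $\nabla_iX$ changes only at events $\pi'$ whose site is near $i$. Such events are not free, and we write $\pi'\prec\pi$ for them. The jump at $\pi'$ has norm at most $2\sqrt{2k}\,\kappa(\pi')$, where $\kappa(\pi')=1$ if $\pi'$ is regular and $\kappa(\pi')=\sqrt k$ otherwise. Summing the jumps gives
$$\|\mathbf d_\pi-v(\pi)\boldsymbol\Delta_\pi\|_2\le2\sqrt{2k}\sum_{\pi'\prec\pi}\kappa(\pi')|v(\pi')|.$$
Call $\pi$ *stable* if the last sum is at most $|v(\pi)|/40$. For every subspace $H$, we then have
$$\operatorname{dist}(\mathbf d_\pi,H)\ge\frac{\sqrt{2k}}{20}\,|v(\pi)|\quad\text{if $\pi$ is regular, stable, and not in $B(H)$.}\tag{12}$$

An event $\pi'$ satisfies $\pi'\prec\pi$ for at most two free events $\pi$, and then $\nu(\pi')\le\nu(\pi)$. By (i) and (8), the unstable free events have mass at most
$$80\big(\mu(\text{nonfree events})+\sqrt k\,\mu(\text{irregular events})\big)\le C\theta V.$$

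*5) End of the proof.* For $r\in\mathcal R$, choose a subspace $H_r$ of dimension at most $r$ such that
$$\sum_\pi\operatorname{dist}(\mathbf d_\pi,H_r)^2=\tau_r(\mathbf D)^2.$$
By (iii), $B(H_r)$ is the union of a $C\alpha_r$-thin set and a set $E_r$ with $|E_r|\le Ckr$. Remove from $\Pi_S$ the irregular events, the unstable events, and all these thin sets. The removed mass is at most $C\theta V$. The remaining events are of two kinds.

First, consider those that belong to no $B(H_r)$. Apply (12) with $r=\max\mathcal R$. By the Cauchy–Schwarz inequality, (11), and (7), their mass is at most
$$C\sqrt{\frac{sJ}k}\,\tau_r(\mathbf D)\le C\sqrt{\frac{sJ}k}\,L\|\mathbf A\mathbf v\|_2+C_\theta\sqrt{\frac{sJ\Lambda}m}\,V.$$

Second, consider those for which a given $r$ is the smallest element of $\mathcal R$ with $\pi\in B(H_r)$. They lie in $E_r$. Inequality (12) applies to them with $H=H_{r/2}$, or with $H=\{\mathbf 0\}$ if $r=\lceil\Lambda\rceil$, since $B(\{\mathbf 0\})$ is empty by (5). In both cases, the Cauchy–Schwarz inequality and (7) bound their mass by
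$$C\sqrt{\frac r{n_0}}\,L\|\mathbf A\mathbf v\|_2+C_\theta\sqrt{\frac{k\Lambda}{n_0}}\,V.$$

Adding all the contributions, we find
$$\mu(\Pi_S)\le\Big(C\theta+C_\theta\sqrt{\frac{sJ\Lambda}m}+C_\theta\sqrt{\frac{k^3\Lambda}{n_0}}\Big)V+C\Big(\sqrt{\frac{sJ}k}+\sqrt{\frac m{n_0}}\Big)L\|\mathbf A\mathbf v\|_2.$$
Choose $\theta$ small, and then $c$ in (2) small and $C_0$ large, so that the coefficient of $V$ is at most $1/96$. The coefficient of $L\|\mathbf A\mathbf v\|_2$ is at most $C\sqrt{m/(k\Lambda)}$. We substitute this in (10), absorb $V/2$ into the left-hand side, and use $\|\mathbf v\|_T\le C_\theta\sqrt{k/L}\,V$ from (9). This yields (3). ∎

## II. Arbitrarily Signed Vectors

### A. Rationale

The difference between the columns of two close relatives is short, so unrelated columns can reproduce it with small coefficients. The same geometry also limits nonnegative recovery, at a sparsity that does not involve $h$.

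**Theorem 3.** *Assume (1), let the forest have $N_0\ge Cm$ trees, and put $\gamma=\ln(N_0/m)$. With probability at least $1-1/(NL)$, the following hold.*

(a) *Let $S$ consist of $n\ge1$ disjoint pairs of leaves, each pair having a common ancestor at height at most $2h$. If $n\ge C\,kh\,4^k/\gamma$, then some vector $\mathbf x$ with entries $\pm1$ on $S$ and zero elsewhere is not a solution of (BP) with $\mathbf y=\mathbf A\mathbf x$.*

(b) *If $s\ge C\,4^k/\gamma$, then some $s$-sparse $\mathbf x\ge\mathbf 0$ has the same measurements as another nonnegative vector.*

Suppose that $\gamma\asymp\Lambda$. Part (b) then shows that (2) is optimal up to the factor $J$. For unrelated sequences one can take $h=1/k$, and (2) gives the exact order. When enough close pairs are present, part (a) shows that signed recovery loses a factor of order at least $1/(kh)$, whereas nonnegative recovery loses at most its logarithm.

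For example, let $N=L=4^{2k}$ and $h=8^{-k}$, with $k$ large. Take any $h$-separated forest with at least $N/2$ trees and a pair of leaves meeting at height $h$. With high probability, (NNLS) recovers all nonnegative vectors of sparsity at most $c\,4^k/k^2$, while (BP) fails on a signed vector of sparsity two. This is the behavior observed in [8].

### B. Theoretical Justifications

Let $E$ be the span of all the vectors $\mathbf a(X)-\bar{\mathbf a}$. Let $U$ be a fixed set of $\lfloor N_0/2\rfloor$ leaves from distinct trees, so that their sequences are independent and uniform. We claim that, with probability at least $1-e^{-m}$,
$$\operatorname{conv}\{\mathbf a(X^j)-\bar{\mathbf a}:j\in U\}\supseteq\{\mathbf d\in E:\|\mathbf d\|_2\le\rho\},\qquad\rho=c\sqrt{L\gamma/m}.\tag{13}$$
We follow the approach to random polytopes in [9], which combines a lower bound on tail probabilities with a Vapnik–Chervonenkis argument.

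View $\mathbf f\in\mathbb R^m$ as a function on $G^k$ and expand it in characters. Drop the trivial character, and shift each other character until it depends on the last letter. Since sequences are circular, this does not change the action of $\mathbf f$ on $E$. By the separation theorem, it is thus enough to show that $\max_{j\in U}\langle\mathbf f,\mathbf a(X^j)\rangle\ge\rho$ for every unit vector $\mathbf f$ that has mean zero in the last letter.

For such an $\mathbf f$ and a uniform $X$, the variables $f(X[w])$ are centered and bounded by one, and their variance is $1/m$. They are uncorrelated, because of any two windows one has its last site outside the other.

Cut the cycle into $q=\lceil c_1\gamma\rceil$ arcs of nearly equal lengths, where $c_1$ is a small constant. Let $Z_1,\dots,Z_q$ be the sums of $f(X[w])$ over the windows contained in each arc. They are independent, with variances $\sigma_i^2\asymp L/(qm)$, and $\sigma_i^2\ge k^2$ by (1).

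Within an arc, group the windows into consecutive blocks of $k$, the last block being possibly shorter. Blocks of the same parity are independent, so
$$\mathbb EZ_i^4\le C(\sigma_i^4+k^2\sigma_i^2)\le C\sigma_i^4.$$
Hence $\mathbb E(Z_i)_+=\mathbb E|Z_i|/2\ge c\sigma_i$, and the Paley–Zygmund inequality gives $\mathbb P(Z_i\ge c\sigma_i)\ge c_2>0$. The windows not contained in any arc contribute at most $qk$ in absolute value. By (1), this is a small fraction of $\sqrt{qL/m}$. For $c_1$ small enough, we conclude that
$$\mathbb P\big(\langle\mathbf f,\mathbf a(X)\rangle\ge\rho\big)\ge c_2^{\,q}\ge\eta:=c_2\sqrt{m/N_0}.$$

By the $\epsilon$-net theorem [2], a sample of at least $Cm\eta^{-1}\ln(2/\eta)$ independent, identically distributed points of $\mathbb R^m$ meets every half-space of probability at least $\eta$, except with probability $e^{-m}$. Since $N_0\ge Cm$, the set $U$ is large enough, and (13) follows.

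We apply (13) to two disjoint sets $U_1,U_2$ of this kind. We also use (14) and (15) from Appendix A. Two leaves meeting at height at most $2h$ are separated by at most $8\beta Lh$ events, except with probability $e^{-Lh}$. Conditionally on the events and marks, each sequence is uniform. So, with probability at least $1-e^{-\Lambda}$, both inclusions hold and
$$\|\mathbf a(X^j)-\bar{\mathbf a}\|_2\le C\sqrt L,\qquad\|\mathbf a(X^j)-\mathbf a(X^{j'})\|_2\le C\sqrt{kLh}$$
for all leaves $j$ and all such pairs $j,j'$.

For (a), give opposite signs to the two leaves of each pair. Averaging over the $2^n$ orientations yields an $\mathbf x$ for which $\mathbf d=L\mathbf A\mathbf x\in E$ satisfies $\|\mathbf d\|_2\le C\sqrt{nkLh}$. If $\mathbf d=\mathbf 0$, the claim is clear. Otherwise, (13) provides probability vectors $\mathbf z_\pm$ with $L\mathbf A\mathbf z_\pm-\bar{\mathbf a}=\pm\rho\,\mathbf d/\|\mathbf d\|_2$. The vector $\mathbf z=\|\mathbf d\|_2(\mathbf z_+-\mathbf z_-)/(2\rho)$ then satisfies $\mathbf A\mathbf z=\mathbf A\mathbf x$ and
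$$\|\mathbf z\|_1\le\frac{\|\mathbf d\|_2}\rho\le C\sqrt{\frac{nkhm}\gamma}<2n=\|\mathbf x\|_1.$$

For (b), use (13) to choose a probability distribution on $U_1$ under which $\mathbf a(X^j)$ has mean $\bar{\mathbf a}$. The empirical distribution $\mathbf x$ of $s$ independent draws satisfies $\mathbb E\|L\mathbf A\mathbf x-\bar{\mathbf a}\|_2^2\le CL/s\le\rho^2$. So some $s$-sparse probability vector $\mathbf x$ on $U_1$ has $\|L\mathbf A\mathbf x-\bar{\mathbf a}\|_2\le\rho$. By (13), a probability vector on $U_2$ has the same measurements. ∎

## III. Conclusion

Under (1), and for $h$-separated phylogenies in the model considered here, common ancestry costs nonnegative recovery at most a logarithmic factor in sparsity. On the same matrices, basis pursuit can fail for signed vectors of sparsity two.

The constants have not been optimized, and the theorems do not certify any particular database. We have not shown that the factor $J$ in (2) is necessary. It would also be useful to lower the exponent in the condition $Lh\ge C_0\Lambda^4$, and to allow insertions, deletions, invariant sites, and nonuniform ancestral sequences.

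## Appendix A

We prove Lemma 1.

*1) One uniform sequence.* Let $X$ be uniform, and let $Y$ be a fixed sequence with at most $n$ nonzero letters. For $a\in G$, put
$$\boldsymbol\Gamma_a=\sum_{i\text{ regular for }X}\nabla_i(X+a_i)\,\nabla_i(X+a_i)^{\top}.$$
We show that, with probability at least $1-e^{-10\Lambda}$,
$$\|\mathbf a(X+Y)-\mathbf a(X)\|_2\le C(\sqrt{kn}+k\Lambda),\tag{14}$$
$$\|\mathbf a(X)-\bar{\mathbf a}\|_2\le C\sqrt L,\tag{15}$$
$$\#\{\text{irregular sites}\}\le\theta L/k,\qquad\max_a\|\boldsymbol\Gamma_a\|_F\le CkL/\sqrt m.\tag{16}$$

For $w\ne w'$, the difference $X[w]-X[w']$ is uniform in $G^k$. This holds even for overlapping windows, because each successive coordinate involves a new letter. The centered vectors $\mathbf 1_{(X+Y)[w]}-\mathbf 1_{X[w]}$ are therefore orthogonal in mean square. At most $kn$ of them are nonzero.

Group the positions $w$ into arcs of between $k$ and $2k$ elements, and let $\mathbf Z_b$ be the sum of these vectors over arc $b$. The arcs split into three classes, within each of which the $\mathbf Z_b$ are independent. We have
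$$\|\mathbf Z_b\|_2\le4k,\qquad\sum_b\mathbb E\|\mathbf Z_b\|_2^2\le2kn,\qquad\sigma^2:=\sup_{\|\mathbf f\|_2=1}\sum_b\mathbb E\langle\mathbf f,\mathbf Z_b\rangle^2\le\frac{8k^2n}m.$$
Talagrand's inequality, in the form given in [3], states that independent centered vectors of norm at most $B$ satisfy
$$\Big\|\sum_b\mathbf Z_b\Big\|_2\le2\,\mathbb E\Big\|\sum_b\mathbf Z_b\Big\|_2+C\sigma\sqrt u+CBu$$
with probability at least $1-e^{-u}$. Applying it to each class with $u=C\Lambda$, and using $m\ge k\Lambda$, gives (14). The same argument for the $L$ vectors $\mathbf 1_{X[w]}-\bar{\mathbf a}/L$ gives (15).

For (16), we first bound the expectations. Since differences of windows are uniform, a site is irregular with probability at most $Ck^64^{-k}\le\theta/(2k)$.

Next, let $\mathbf M=\mathbb E\,\nabla_iX(\nabla_iX)^\top$. For a character $\chi$ of $G^k$, the number $\langle\chi,\nabla_iX\rangle$ is $-2$ times a sum of at most $k$ nontrivial characters of $X$, namely copies of $\chi$ placed at different positions. In the orthonormal basis $(\chi/\sqrt m)$, the entry of $\mathbf M$ at $(\chi,\chi')$ is therefore at most $4k/m$ in absolute value. It vanishes unless $\chi$ and $\chi'$ are nontrivial and are shifts of one another. There are at most $4^l$ patterns spanning exactly $l$ letters, and each has $k-l+1$ shifts. Hence
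$$\|\mathbf M\|_F^2\le\frac{16k^2}{m^2}\sum_{l=1}^k4^l(k-l+1)^2\le\frac{Ck^2}m.$$
Since $\mathbf 0\preceq\mathbb E\boldsymbol\Gamma_a\preceq L\mathbf M$, we get $\|\mathbb E\boldsymbol\Gamma_a\|_F\le CkL/\sqrt m$.

The number of irregular sites and the matrix $\boldsymbol\Gamma_a$ are sums of $L$ terms, of norm at most $B=1$ and $B=2k$ respectively. The $i$th term depends only on the sites within distance $2k$ of $i$. Split the terms into at most $10k$ classes, each consisting of at most $L/(5k)$ independent terms. The bounded differences inequality, applied to the norm of each centered class sum, bounds the total deviation by $CB\sqrt{kL\Lambda}$ with the required probability. By (1), this is at most $\theta L/(2k)$ in the first case and at most $CkL/\sqrt m$ in the second. This proves (16).

*2) Parts (i) and (ii).* Since $n_0\ge\theta C_0\Lambda^4$, Poisson tail bounds give the following, except with probability $e^{-5\Lambda}$. For every $\nu$, each ancestral line has at most $2\beta n_\nu$ events below height $t_\nu$, and each segment of level $\nu$ has at least $n_\nu/4$ events. In particular, at most $2NL$ sequences occur up to height $t_K$.

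Conditionally on all the events and marks, each of these sequences is uniform. Except with a further probability $e^{-5\Lambda}$, they all satisfy (15) and (16), and (14) holds across every segment. Since $k\Lambda\le\sqrt{kn_0}$, this gives (ii).

We now reveal the process by decreasing height. Suppose that, at each point, a set of at most $\alpha L$ sites is designated on the basis of what lies above that point. On a fixed union of segments of total length $t$, the number $Z$ of events at designated sites has compensator at most $\beta\alpha Lt$. Thus $\mathbb Ee^{2Z}\le\exp((e^2-1)\beta\alpha Lt)$, and
$$\mathbb P(Z\ge y)\le e^{-y}\quad\text{for all }y\ge8\beta\alpha Lt.\tag{17}$$
In each application, we designate no site at a point where the proposed set is too large. This never happens when the properties already established hold.

The sites near those of earlier events on a line number at most $2k\cdot2\beta n_K=4\beta\theta L$. The irregular sites number at most $\theta L/k$. By (17) and a union bound over the segments, the nonfree events are $32\beta^2\theta$-thin and the irregular events are $8\beta\theta/k$-thin, except with probability $e^{-5\Lambda}$. For small $\theta$, at least $n_\nu/8$ events on each segment of level $\nu$ are then free. This proves (i).

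*3) Part (iii).* We first reduce to finitely many subspaces. Let $\dim H\le r$. Among the unit vectors $\boldsymbol\Delta_\pi/\sqrt{2k}$ with $\pi\in B(H)$, choose vectors successively, each at distance more than $1/2$ from the span of the previous ones.

If $2r$ vectors could be chosen, the singular values of their matrix would have product greater than $4^{-r}$. But the squares of the singular values would sum to $2r$, and the squares of the $r$ smallest to at most $2r/100$. The product would then be at most $2^{r/2}50^{-r/2}=5^{-r}$, a contradiction.

So all the $\boldsymbol\Delta_\pi$ with $\pi\in B(H)$ lie within $\sqrt{2k}/2$ of a subspace $H'$ spanned by fewer than $2r$ vectors of the form $\nabla_iX$. There are at most $4^{2k-1}$ such vectors, hence at most $m^{4r}$ such subspaces.

Fix $r$ and $H'$. At a point carrying the sequence $X$, designate the regular sites $i$ for which some $\nabla_i(X+a_i)$, $a\in G$, is within $\sqrt{2k}/2$ of $H'$. Let $\mathbf P$ be the orthogonal projector onto $H'$. By (16), the number of designated sites is at most
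$$\frac1k\sum_{a\in G}\operatorname{tr}(\mathbf P\boldsymbol\Gamma_a)\le\frac{\sqrt{2r}}k\sum_{a\in G}\|\boldsymbol\Gamma_a\|_F\le C_1\alpha_rL,$$
where $C_1\ge1$ is an absolute constant.

Give each segment of level $\nu$ the price $8\beta C_1\alpha_rn_\nu$, which is at least $10\Lambda$. Let $y(\mathcal S)$ be the total price of a family $\mathcal S$ of segments, and let $u=4r\ln m+10\Lambda\le Ckr$. By (17), the union of $\mathcal S$ has at least $y(\mathcal S)+u$ events at designated sites with probability at most $e^{-y(\mathcal S)-u}$. Moreover,
$$\sum_{\mathcal S}e^{-y(\mathcal S)}\le(1+e^{-10\Lambda})^{NL}\le2.$$
Except with probability $6ke^{-10\Lambda}$, the count is therefore below $y(\mathcal S)+u$ for all $r\in\mathcal R$, all $H'$, and all $\mathcal S$ simultaneously.

Given $H$, start from $\mathcal S=\emptyset$. As long as some segment has more uncovered events of $B(H)$ than twice its price, add it to $\mathcal S$. At the end, the uncovered events of $B(H)$ form a $16\beta C_1\alpha_r$-thin set. The number $Z$ of covered events of $B(H)$ satisfies $2y(\mathcal S)\le Z\le y(\mathcal S)+u$, so $Z\le2u\le Ckr$. This proves (iii). The failure probabilities sum to less than $e^{-2\Lambda}$. ∎

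## Appendix B

We prove Lemma 2. The combination of a small-ball estimate with Maurey's empirical method is familiar for matrices with independent rows [14]. Here the vectors $\boldsymbol\xi_p$ and the matrices $\mathbf D_p$ are approximated together. By rescaling, we may assume that all $\omega_p=1$ and that $\|\mathbf u\|_1=1$. Write $\boldsymbol\xi(\mathbf u)=\sum_pu_p\boldsymbol\xi_p$ and $\mathbf D(\mathbf u)=\sum_pu_p\mathbf D_p$.

We use [15, Corollary 2.4]. For a fixed nonzero matrix $\mathbf M$, a fixed vector $\mathbf w$, and a vector $\boldsymbol\epsilon$ of independent fair signs, it states that
$$\mathbb P\big(\|\mathbf M\boldsymbol\epsilon-\mathbf w\|_2<\|\mathbf M\|_F/2\big)\le2\exp\big(-c_3\|\mathbf M\|_F^2/\|\mathbf M\|_{2\to2}^2\big),$$
where $c_3>0$ is an absolute constant.

Fix $\mathbf u$ with $\tau_r(\mathbf D(\mathbf u))>0$. Multiply $\mathbf D(\mathbf u)$ on the left by a contraction that lowers its $r$ largest singular values to the $r$th and keeps the others. The resulting matrix $\mathbf M$ satisfies $\|\mathbf M\|_F\ge\tau_r(\mathbf D(\mathbf u))$ and $\|\mathbf M\|_F^2\ge r\|\mathbf M\|_{2\to2}^2$. Writing $\mathbf b=(\mathbf 1+\boldsymbol\epsilon)/2$, we obtain
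$$\mathbb P\big(\|\boldsymbol\xi(\mathbf u)\|_2<\tau_r(\mathbf D(\mathbf u))/4\big)\le2e^{-c_3r}.\tag{18}$$

Let $C_2$ be a large constant. If $r\le C_2\Lambda$, the conclusion of the lemma follows from $\tau_r(\mathbf D(\mathbf u))\le1$. Otherwise, put $n=\lceil c_3r/(8\Lambda)\rceil$, and let $\mathcal N_r$ be the set of averages of $n$ signed coordinate vectors. Then $|\mathcal N_r|\le e^{2\Lambda n}\le e^{c_3r/2}$. By (18), except with probability $\sum_{r>C_2\Lambda}2e^{-c_3r/2}\le e^{-2\Lambda}$, we have
$$\tau_r(\mathbf D(\mathbf u'))\le4\|\boldsymbol\xi(\mathbf u')\|_2\quad\text{for all }r>C_2\Lambda\text{ and all }\mathbf u'\in\mathcal N_r.$$

Given $\mathbf u$, let $\mathbf u'$ be the average of $n$ independent signed coordinate vectors with mean $\mathbf u$. The expectation of
$$\|\boldsymbol\xi(\mathbf u-\mathbf u')\|_2^2+\|\mathbf D(\mathbf u-\mathbf u')\|_F^2$$
is at most $2/n$, so some $\mathbf u'\in\mathcal N_r$ meets this bound. Since $\tau_r$ is $1$-Lipschitz for the Frobenius norm,
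$$\tau_r(\mathbf D(\mathbf u))\le4\|\boldsymbol\xi(\mathbf u)\|_2+5\sqrt{2/n}\le4\|\boldsymbol\xi(\mathbf u)\|_2+C\sqrt{\Lambda/r}.\qquad∎$$
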